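# Limits of Adaptive Generalization: Wide Polynomial Networks Are Hard to Learn Even Without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-layer networks can be trained in polynomial time to compete with the best kernel in a large family, with guarantees that depend on a norm of the target and not on its width. One may hope that deeper networks do the same for deeper targets, from nearly the minimum number of samples. The evidence is strongest for noiseless polynomials of Gaussian inputs in $\mathbb R^d$, where $\tilde O(d)$ samples suffice if the number of relevant directions is constant. We show that this evidence does not extend to wide targets. Any constant number of wide polynomial features of degree $k$ can be perturbed slightly, into polynomials of degree $2k$, so that their values reveal exponentially little about the low moments of the input. As a consequence, there is a polynomial of degree $2k$ in $\operatorname{polylog}(d)$ hidden directions for which statistical query algorithms and low-degree tests need $d^{k/2-o(1)}$ samples, with no label noise. For even $k$, a three-layer adaptive kernel attains this exponent. On these targets, within the statistical query model, neither depth nor the choice of loss nor any transformation of the labels improves on it.

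## 1 Introduction

Kernel methods, including networks in the Neural Tangent Kernel regime (Jacot et al., 2018), need about $d^k$ samples to learn a polynomial of degree $k$ in $d$ dimensions, even a simple one (Ghorbani et al., 2021). Networks are expected to do better by choosing their own features. Gatmiry, Jegelka and Kelner (2022) make this precise for three layers. They show that a variant of SGD competes, in polynomial time, with every sum of products of two kernel functions. The sum may have any number of terms, since only a norm enters the bound. They ask for such adaptive bounds at larger depth, in the hope of a stronger depth separation.

The corresponding deep targets are sums of products of $L$ functions. Already for affine factors, a fixed kernel needs $d^L$ samples, while each product has only $O(d)$ parameters. Three-layer models with a quadratic interaction reach about $d^{L/2}$ samples for low-rank targets (Chen et al., 2020). *Can an efficient learner remove the dependence of the exponent on $L$, and keep a polynomial dependence on the norm?*

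For algorithms that only correlate functions of the input with the label, $d^{L/2}$ is a barrier (Damian et al., 2022). For noiseless labels, however, the barrier is known to break. Chen & Meka (2020) learn non-degenerate polynomials of $r$ hidden directions from $C(r)\cdot\tilde O(d)$ samples, by looking at the inputs whose labels are large. In current terminology, every polynomial has generative exponent at most two (Damian et al., 2024; 2025), and SGD can exploit this by reusing data (Lee et al., 2024). The constant $C(r)$ of Chen & Meka comes from a compactness argument, and they suggest that their method could give a bound exponential in a power of $r$. A norm-based theorem would need a polynomial. *Is an exponential dependence on the width necessary when the degree is fixed?*

We answer both questions for statistical query (SQ) algorithms and low-degree tests.

- We prove that wide polynomial features can be made *invisible*. A small perturbation, which only doubles the degree, makes the low conditional moments of the input agree with the Gaussian ones. The error is exponentially small in a power of the width (Theorem 1). An error of this form is best possible (Proposition 1).

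- We deduce lower bounds for any network placed on top of these features (Theorem 2). In particular, some polynomials of degree $2k$ and polylogarithmic width are determined by $O(d)$ noiseless samples, yet need $d^{k/2-o(1)}$ samples in both models (Theorem 3). This rules out every guarantee of the form $d^{o(L)}\operatorname{poly}(\text{norm})$, and forces $C(r)\ge\exp(r^{c})$ already at degree six.

- We show that the exponent $k/2$ is exact for these targets when $k$ is even. It is attained by the adaptive norm of Gatmiry et al. with polynomial kernels.

**Further related work.** The closest lower bound is due to Oko et al. (2024). For noisy sums of $d^\gamma$ ridge functions, they obtain arbitrarily large SQ exponents, using polynomials whose first few powers are orthogonal to the low Hermite polynomials. Their degree depends on both $\gamma$ and the exponent sought. Their result is therefore compatible with a bound $d\cdot\operatorname{poly}(r)$ at each fixed degree, which ours excludes.

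Known hard noiseless problems use non-polynomial links or Boolean gadgets (Chen et al., 2022; Diakonikolas et al., 2023; Damian et al., 2024). The passage from conditional moment matching to SQ hardness is by now standard (Diakonikolas et al., 2023; 2025), and we include a short proof of the version we need. Our contribution is the moment matching at fixed degree.

On the positive side, layerwise methods learn polynomials of nonlinear features under structural assumptions (Wang et al., 2023; Fu et al., 2024; Tabanelli et al., 2026). Our proof borrows eigenregularity from De & Servedio (2014) and Gaussian integration by parts from the Malliavin–Stein method (Nourdin & Peccati, 2012). It matches moments by a topological argument, as in the construction of spherical designs (Bondarenko et al., 2013).

## 2 Setup and Wide Features

Inputs are standard Gaussian. We write $\|F\|$ for the Gaussian $L^2$ norm and $\|F\|_p$ for the $L^p$ norm. The normalized Hermite polynomials are $h_a$, and $h_\alpha=\prod_l h_{\alpha_l}$ for a multi-index $\alpha$. Let $\mathcal W_a$ be the span of the $h_\alpha$ with $|\alpha|=a$. Each $u\in\mathcal W_a$ has a symmetric coefficient tensor $A$, written $u=I_a(A)$, with $\|u\|^2=a!\|A\|_F^2$. Constants $C,c>0$ depend only on the degrees and the number of features, and may change from line to line.

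**Definition 1** For $a\ge2$, a polynomial $u=I_a(A)$ is *$\epsilon$-regular* if every flattening of $A$ into a matrix, with between $1$ and $a-1$ row indices, has operator norm at most $\epsilon\|A\|_F$. A polynomial $g$ is *$(\kappa,k,\epsilon)$-wide* if $\|g\|\le1$ and $g$ is a sum of $\epsilon$-regular elements, one from each of $\mathcal W_\kappa,\dots,\mathcal W_k$.

The basic example is a layer $N^{-1/2}\sum_{l\le N}\pm\,\sigma(z_l)$, where the activation $\sigma$ has norm one and Hermite degrees between $\kappa$ and $k$. It is wide with $\epsilon=N^{-1/2}$.

**Definition 2** Let $\mathcal H=\mathcal W_1\oplus\dots\oplus\mathcal W_{\kappa-1}$ on $\mathbb R^r$. A map $\tilde g:\mathbb R^r\to\mathbb R^q$ is *$(\kappa,\beta)$-invisible* if
$$\big\|\mathbb E[H(z)\mid\tilde g(z)]\big\|\le\beta\|H\|\qquad\text{for all }H\in\mathcal H.$$

For $\beta=0$, this says that the generative exponent is at least $\kappa$.

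### 2.1 Adaptive kernels and product norms

Given kernels $K_1,K_2$, the adaptive norm of Gatmiry et al. (2022) is the smallest RKHS norm over the kernels $K_2(x,x')\sum_i g_i(x)g_i(x')$ with $\sum_i\|g_i\|_{K_1}^2\le1$. Equivalently,
$$\|f\|_\zeta=\inf\Big\{\sum_i\|g_i\|_{K_1}\|g_i'\|_{K_2}\ :\ f=\sum_i g_ig_i'\Big\}.\tag{1}$$
The simplest deep analogue uses $L$ affine factors:
$$\|f\|_{\zeta,L}=\inf\Big\{\sum_i\prod_{l=1}^L\|g_{il}\|\ :\ f=\sum_i\prod_{l=1}^L g_{il},\ \ \deg g_{il}\le1\Big\}.\tag{2}$$

### 2.2 Hidden directions and statistical queries

Split the coordinates of $\mathbb R^d$ into $r$ blocks of size $d'=\lfloor d/r\rfloor$, ignoring any remainder. Draw independent unit vectors $w_1,\dots,w_r$, with $w_l$ uniform on the sphere of block $l$. Put $Ux=(w_1\cdot x,\dots,w_r\cdot x)$.

The label $y$ is a function of $\tilde g(Ux)$ and, optionally, of independent noise. We assume it has finite variance. Let $\mathcal D_U$ be the law of $(x,y)$, and let $f_U(x)=\mathbb E[y\mid x]$. Under the null law $\mathcal D_0$, the variables $x$ and $y$ have the same marginals but are independent. The learner knows everything except $U$.

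An SQ algorithm with sample size $n$ uses the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). It submits a measurable function $\phi(x,y)\in[0,1]$ and receives $p=\mathbb E\phi$ up to error $\max\{1/n,\sqrt{p(1-p)/n}\}$. The model includes gradient descent on any architecture and any loss, when bounded population gradients are supplied to this accuracy.

## 3 Invisible Features and Generalization

**Theorem 1** *Fix $2\le\kappa\le k$ and $q\ge1$. There are $c,\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$. Let $g_1,\dots,g_q$ be any $(\kappa,k,\epsilon)$-wide polynomials in $N$ variables. Then there are mean-zero polynomials $\tilde g_1,\dots,\tilde g_q$ of degree $2k$, in $r\le N+\epsilon^{-3}$ variables, such that*
$$\|\tilde g_i-g_i\|\le\epsilon^{c}\ \text{ for all } i,\qquad\text{and}\qquad\tilde g\text{ is }\big(\kappa,\exp(-\epsilon^{-c})\big)\text{-invisible}.$$

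The degree does not depend on the level of invisibility. Hard instances thus lie next to every sufficiently wide target.

### 3.1 Generalization

**Theorem 2** *Let $\tilde g$ be $(\kappa,\beta)$-invisible on $\mathbb R^r$, and generate labels as in Section 2.2. Let $D\ge1$ be an integer, and put $\vartheta=\sqrt{r^3D/d}$. Suppose that $\vartheta\le c$ and $n\le c/(\beta^2+\vartheta^\kappa)$.*

*(a) For any algorithm making at most $Q$ queries to $\mathrm{VSTAT}(n)$, there are valid answers under which its output $\hat f$ satisfies*
$$\|\hat f-f_U\|^2\ge(1-\sqrt\vartheta)\operatorname{Var}f_U$$
*with probability at least $1-2Qe^{-D}-C\sqrt\vartheta$.*

*(b) Let $T\in L^2(\mathcal D_0^n)$ be a polynomial of total degree at most $D$ in $n$ inputs, whose coefficients are arbitrary functions of the $n$ labels. Then*
$$\big|\mathbb E_U\mathbb E_{\mathcal D_U^n}T-\mathbb E_{\mathcal D_0^n}T\big|^2\le Cn(\beta^2+\vartheta^\kappa)\operatorname{Var}_{\mathcal D_0^n}T.$$

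The link from features to label is arbitrary, so it may be a network of any depth. The proof applies unchanged if the learner is also shown the feature values $\tilde g(Ux)$.

### 3.2 A hard concept class

**Theorem 3** *Fix $k\ge3$. For all large $d$ there is a polynomial $P$ of degree $2k$ in $r\le(\log d)^C$ variables, with mean zero and variance one, such that the following hold for the noiseless labels $y=P(Ux)$.*

1. *With high probability, $O(d)$ samples determine the target.*
2. *Fix $\eta\in(0,k/2)$ and let $n\le d^{k/2-\eta}$. Every algorithm making at most $\exp(d^{\eta/k}/2)$ queries to $\mathrm{VSTAT}(n)$ can be forced to have squared error at least $1-o(1)$, with probability $1-o(1)$. Tests of degree at most $d^{\eta/k}$ on $n$ samples have vanishing advantage.*
3. *If $k$ is even, the estimator (3) below has expected squared error $o(1)$ from $d^{k/2}(\log d)^C$ samples, and runs in polynomial time.*

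**Corollary 1** *Fix an even $L\ge6$. There is $c>0$ such that the following holds for every $\eta>0$. No SQ algorithm with $\operatorname{poly}(d,B)$ queries and sample size*
$$n\le d^{L/4-\eta}\exp(B^{c})$$
*learns all noiseless targets with $\|f\|=1$ and $\|f\|_{\zeta,L}\le B$ to squared error $1/2$. The same holds for polynomials of degree $L$ with $B$ replaced by the number of relevant directions.*

The hard target is not degenerate in the sense of Chen & Meka (2020). Each relevant direction carries a $1/\operatorname{poly}(r)$ share of its variance (Remark 1 in Appendix A.7).

### 3.3 The role of width

A polynomial is never perfectly invisible, because a huge label requires a huge input. The next statement quantifies this observation of Chen & Meka.

**Proposition 1** *Let $f$ be a nonconstant polynomial of degree $L$ on $\mathbb R^r$, and let $H=(|z|^2-r)/\sqrt{2r}$. Then $\|\mathbb E[H\mid f]\|\ge\frac12e^{-8L^4r}$.*

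For fixed $L\ge6$, the smallest possible signal in the first two conditional moments therefore lies between $e^{-Cr}$ and $e^{-r^c}$. In particular, making it polynomially small in $d$ requires $r=\Omega(\log d)$.

### 3.4 Comparison with kernel fitting

Let $k$ be even, and let $\Phi(x)$ list the $h_\alpha(x)$ with $|\alpha|\le k/2$. Take both kernels in (1) to be $\Phi(x)\cdot\Phi(x')$. Then $\|f\|_\zeta$ is the least nuclear norm of a matrix $M$ with $f=f_M:=\Phi^TM\Phi$. Following Koltchinskii et al. (2011), consider the convex program
$$\hat M\in\arg\min_{\|M\|_*\le B}\ \|f_M\|^2-\frac2n\sum_{i=1}^n y_if_M(x_i).\tag{3}$$

The target of Theorem 3 is within $o(1)$ of a polynomial in $\mathcal W_k$. Standard kernel methods therefore need about $d^k$ samples for it, and the adaptive kernel (3) needs about $d^{k/2}$. No efficient SQ algorithm has a better exponent, although $O(d)$ samples determine the target.

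The results have two limitations. First, for the worst noiseless target of even degree $L$ and polylogarithmic norm, they only place the exponent between $L/4$ and $L/2$. Second, they are lower bounds in the SQ and low-degree models. Lattice methods can escape both models on exactly noiseless data (Song et al., 2021).

## 4 Construction

Let $m=\lfloor\epsilon^{-1/C_0}\rfloor$ for a large constant $C_0$. This is the number of moments that we match. Divide $[-1,1]^q$ into cubes of side $1/(qm^2)$, with centers $\xi_1,\dots,\xi_J$. Put
$$J=(2qm^2)^q,\qquad\mu=(J\sqrt m)^{-1/2},\qquad N'=\lceil\epsilon^{-2}\rceil .$$

---

**Construction 1** (Invisible features)

**Input:** wide features $g=(g_1,\dots,g_q)$.

1. For each $j\le J$, take $N'$ fresh variables and form the helper
$$u_j=\frac1{\sqrt{N'}}\sum_{l\le N'}h_k(z_{j,l}),\qquad v_j=1+u_j .$$
2. Form the $\mathbb R^q$-valued base $\ b=g+\frac\mu2\sum_j(v_j^2-2)\,\xi_j$.
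3. Choose polynomials $G_{ij}\in\mathcal H$, in all the old and new variables, as in Lemma 5. Put $\delta_i=\sum_jG_{ij}v_j$.
4. **Return** $\tilde g=b+\delta$.

---

Each $\tilde g_i$ is a sum of $J+1$ products of two polynomials of degree at most $k$. The hard targets thus have the same bilinear form as (1).

## 5 High Level Idea of the Analysis

**The cost of direct cancellation.** For $y=N^{-1/2}\sum_lh_k(z_l)$, the correlation of $y^2$ with $h_2(z_1)$ has order $1/N$. Squaring the labels therefore reveals the hidden directions. A normalizing factor removes this leak, but leaves a smaller one in $y^4$. Each further repair of this kind gains a power of $N$ and raises the degree.

**Helpers that act on every moment.** Suppose that $u$ were exactly Gaussian. Tilting its law by $\exp(\lambda tv^2/2)$ would move the mean of $v=1+u$ to $1/(1-\lambda t)$. A correction $Gv$ of bounded degree thus changes the correlation of $G$ with every power of the label. Helpers with different values of $\lambda$ can cancel any power series in $t$ up to order $m$.

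The corresponding Vandermonde system is exponentially ill conditioned, and the helpers leak as well. We handle both problems by measuring power series in the norm whose unit ball is generated by the functions $1/(1-\lambda t)$. Markov's inequality shows that multiplication in this norm costs only $O(m^2)$. All leaks then have norm $\epsilon\operatorname{poly}(m)$, and Brouwer's theorem removes them simultaneously.

**From moments to conditional laws.** Matching $m$ moments controls the Fourier transform up to frequency about $\sqrt m$. Higher frequencies are controlled by the part of $\tilde g$ of degree $2k$. That part is a sum of many independent terms, and the corrections do not affect it. This is why no label noise is needed.

# A Appendix

Appendices A.1–A.5 prove Theorem 1. In them, $m$ is large, so constant factors are absorbed into $m^C$. Note that $J\le m^C$ and $1/\mu\le m^C$. No exponent $C$ depends on $C_0$. We may therefore fix $C_0$ last, so that $m^C\sqrt\epsilon\le\frac12$ for each of the finitely many exponents that occur.

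## A.1 Basic tools

We use the following standard facts.

- **Hypercontractivity.** If $\deg F\le s$ and $p\ge2$, then $\|F\|_p\le(p-1)^{s/2}\|F\|$. Hölder's inequality with exponents $2+2/s$ and $2s+2$ gives
$$\|FG\|\le(Cs)^{2k}\|F\|\|G\|\qquad\text{if }\deg F\le s,\ s\ge1,\ \deg G\le4k.\tag{4}$$
- **Integration by parts.** If $\Psi\in\mathcal W_s$, then $\mathbb E[\nabla\Psi\cdot\nabla F]=s\,\mathbb E[\Psi F]$.
- **The Maurey–Pisier inequality** (Pisier, 1986). For locally Lipschitz $F$ and $p\ge2$, $\|F-\mathbb EF\|_p\le C\sqrt p\,\||\nabla F|\|_p$.
- **Anticoncentration** (Carbery & Wright, 2001). If $V\neq0$ has degree at most $s$, then $\mathbb P(|V|\le\eta\,\mathbb E|V|)\le Cs\,\eta^{1/s}$.
- **Markov's inequality.** A polynomial of degree $s$ that is bounded by $1$ on $[-1,1]$ has derivative bounded by $s^2$ there. The same holds for the gradient on the Euclidean unit ball (Kellogg, 1928).

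**Lemma 1** *Let $u\in\mathcal W_a$ be $\epsilon$-regular, with $\|u\|\le1$ and $2\le a\le k$. If $\deg F\le s$, then $\nabla u\cdot\nabla F=F^\downarrow+F^{\rm err}$, where*
$$\deg F^\downarrow\le s-a,\quad\|F^\downarrow\|\le(s+2)^C\|F\|,\qquad\deg F^{\rm err}\le s+a,\quad\|F^{\rm err}\|\le(s+2)^C\epsilon\|F\|.$$
*In particular, $F^\downarrow=0$ if $s<a$. Moreover, $\big\||\nabla u|^2-a\|u\|^2\big\|\le C\epsilon$.*

**Proof of Lemma 1**

It suffices to treat $u=I_a(A)$ and $F=I_s(B)$. The product formula (Nourdin & Peccati, 2012), applied to the partial derivatives, gives
$$\nabla u\cdot\nabla F=\sum_{j=1}^{\min(a,s)}j\cdot j!\binom aj\binom sj\,I_{a+s-2j}(A\otimes_jB).$$
Here $\otimes_j$ contracts $j$ indices, and the result is symmetrized. Let $F^\downarrow$ be the term $j=a$, for which $\|A\otimes_aB\|_F\le\|A\|_F\|B\|_F$. For $j<a$, regularity gives $\|A\otimes_jB\|_F\le\epsilon\|A\|_F\|B\|_F$. The coefficients, and the ratios $(a+s-2j)!/s!$, are at most $(s+2)^C$. This proves the norm bounds. When $F=u$, the term $j=a$ equals $a\|u\|^2$. ∎

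The helpers $u_j$ have norm one and are $\epsilon$-regular. Hence $\Gamma_j:=|\nabla u_j|^2/k$ satisfies $\|\Gamma_j-1\|\le C\epsilon$.

## A.2 A norm on truncated power series

Let $\mathcal A$ be the algebra of real polynomials in $t=(t_1,\dots,t_q)$, modulo terms of degree greater than $m$. For $\xi\in[-1,1]^q$, put
$$R(\xi)=(1-\mu\,\xi\cdot t)^{-1}=\sum_{p\le m}(\mu\,\xi\cdot t)^p,\qquad R_j=R(\xi_j).$$
A linear functional $\ell$ on $\mathcal A$ defines the polynomial $\pi_\ell(\xi)=\ell(R(\xi))$. The coefficient of $\xi^\alpha$ in $\pi_\ell$ is a nonzero multiple of $\ell(t^\alpha)$. So $\ell\mapsto\pi_\ell$ is a bijection onto the polynomials of degree at most $m$. Define
$$|a|_{\mathcal A}=\sup\Big\{|\ell(a)|:\ \sup_{[-1,1]^q}|\pi_\ell|\le1\Big\}.$$
By duality, the unit ball is the convex hull of the elements $\pm R(\xi)$.

**Lemma 2**

*(i) $|R(\xi)|_{\mathcal A}=1$, in particular $|1|_{\mathcal A}=1$, and $|t_i|_{\mathcal A}\le m^2/\mu$.*

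*(ii) $|aa'|_{\mathcal A}\le(m+1)^2|a|_{\mathcal A}|a'|_{\mathcal A}$.*

*(iii) There are linear functionals $c_1,\dots,c_J$ on $\mathcal A$ with $a=\sum_jc_j(a)R_j$ and $|c_j(a)|\le2|a|_{\mathcal A}$.*

**Proof of Lemma 2**

(i) The first claim follows from the definition, and $1=R(0)$. The second follows from $\ell(t_i)=\partial_i\pi_\ell(0)/\mu$ and Markov's inequality.

(ii) We have $R(\xi)^2=\sum_p(p+1)(\mu\,\xi\cdot t)^p$. So $\ell(R(\xi)^2)$ is the derivative of $s\mapsto s\,\pi_\ell(s\xi)$ at $s=1$, and Markov's inequality gives $|R(\xi)^2|_{\mathcal A}\le(m+1)^2$. Comparing terms of each degree shows that
$$R(\xi)R(\xi')=\int_0^1R\big(s\xi+(1-s)\xi'\big)^2\,ds .$$
The bound therefore holds for products of generators, and (ii) follows by convexity.

(iii) Every point of the cube is within $1/(2qm^2)$ of some $\xi_j$ in each coordinate. Markov's inequality then gives $\sup|\pi_\ell|\le2\max_j|\pi_\ell(\xi_j)|$. By duality, each $a$ is a combination of the $R_j$ whose coefficient vector has $\ell_1$ norm at most $2|a|_{\mathcal A}$. The coefficient vector of least $\ell_2$ norm is linear in $a$, and its $\ell_2$ norm obeys the same bound. ∎

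## A.3 The tilted expectation

Interpret $e^{t\cdot b}$ as its Taylor series in $\mathcal A$. Its coefficients are polynomials in $z$ of degree at most $2km$. The series $\mathbb Ee^{t\cdot b}$ has constant term $1$, so it is invertible. For a polynomial $F$, define
$$\mathbb T[F]=\mathbb E[Fe^{t\cdot b}]\,/\,\mathbb E[e^{t\cdot b}]\in\mathcal A .$$
For $\Psi\in\mathcal W_s$, integration by parts gives
$$s\,\mathbb T[\Psi F]=\mathbb T[\nabla\Psi\cdot\nabla F]+\sum_it_i\,\mathbb T[F\,\nabla\Psi\cdot\nabla b_i],\tag{5}$$
where $\nabla b_i=\nabla g_i+\mu\sum_j\xi_{ji}v_j\nabla u_j$.

The helpers use disjoint fresh variables, so $\nabla u_j\cdot\nabla b_i=k\mu\,\xi_{ji}\Gamma_jv_j$. Apply (5) with $\Psi=u_j$, divide by $k$, add $\mathbb T[F]$ to both sides, and solve for $\mathbb T[v_jF]$. The result is
$$\mathbb T[v_jF]=R_j\Big(\mathbb T[F]+\tfrac1k\mathbb T[\nabla u_j\cdot\nabla F]+(\mu\,\xi_j\cdot t)\,\mathbb T[(\Gamma_j-1)v_jF]\Big).\tag{6}$$

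**Lemma 3** *If $\deg F\le s$, then $|\mathbb T[F]|_{\mathcal A}\le m^{Cs}\|F\|$.*

**Proof of Lemma 3**

Let $M_s$ be the supremum of $|\mathbb T[F]|_{\mathcal A}$ over $\deg F\le s$ and $\|F\|\le1$. Then $M_0=1$, and $M_s$ is finite and nondecreasing. It is constant for $s\ge2km$, because $\mathbb T$ vanishes on $\mathcal W_s$ when $s>2km$.

Let $1\le s\le2km$, and let $\Psi\in\mathcal W_s$ have norm one. By (5) with $F=1$,
$$s\,\mathbb T[\Psi]=\sum_it_i\,\mathbb T[\nabla g_i\cdot\nabla\Psi]+\sum_j(\mu\,\xi_j\cdot t)\,\mathbb T[v_j\nabla u_j\cdot\nabla\Psi].$$
By Lemma 1, each of $\nabla g_i\cdot\nabla\Psi$ and $\nabla u_j\cdot\nabla\Psi$ is a main part plus an error. The main part has degree at most $s-1$ and norm at most $m^C$. The error, even after multiplication by $v_j$, has degree at most $s+2k$ and norm at most $m^C\epsilon$, by (4).

It remains to bound $\mathbb T[v_jF]$ for a main part $F$, and we use (6). The polynomial $\nabla u_j\cdot\nabla F$ splits again in the same way. The polynomial $(\Gamma_j-1)v_jF$ has degree at most $s+3k$ and norm at most $m^C\epsilon$.

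By Lemma 2, the factors $t_i$ and $R_j$ cost $m^C$. Hence $|\mathbb T[\Psi]|_{\mathcal A}\le m^C(M_{s-1}+\epsilon M_{s+3k})$. Splitting off the top Hermite component of a general polynomial gives, for some $\Lambda=m^C$,
$$M_s\le\Lambda\,(M_{s-1}+\epsilon M_{s+3k})\qquad\text{for all }s\ge1 .$$

Put $M^*=\sup_sM_s(4\Lambda)^{-s}$, which is finite. For $s\ge1$,
$$M_s(4\Lambda)^{-s}\le\big(\tfrac14+\epsilon\Lambda(4\Lambda)^{3k}\big)M^*\le\tfrac12M^*.$$
So $M^*=M_0=1$. ∎

**Lemma 4** *Let $H$ and $G$ have degree less than $\kappa$ and norm at most one. Then*
$$\big|\mathbb T[G\,\nabla H\cdot\nabla b_i]\big|_{\mathcal A}\le m^C\epsilon,\qquad\big|\mathbb T[v_jHG]-\mathbb E[HG]\,R_j\big|_{\mathcal A}\le m^C\epsilon .$$

**Proof of Lemma 4**

The components of $g_i$, and the helpers, all have degree greater than $\deg H$. So Lemma 1 produces no main parts, and $\|\nabla H\cdot\nabla b_i\|\le m^C\epsilon$. The first bound follows from (4) and Lemma 3.

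For $s<\kappa$, let $\eta_s$ be the supremum of $|\mathbb T[HG]-\mathbb E[HG]|_{\mathcal A}$ over $H\in\mathcal W_s$ and $G$ as in the statement. Applying (5) with $F=1$ to the Hermite components of $G$, and using the first bound, gives $\eta_0\le m^C\epsilon$. For $s\ge1$, compare (5) with
$$s\,\mathbb E[HG]=\sum_l\mathbb E[\partial_lH\,\partial_lG].$$
Since $\partial_lH\in\mathcal W_{s-1}$ and $\sum_l\|\partial_lH\|\|\partial_lG\|\le\kappa$, we get $\eta_s\le\kappa\eta_{s-1}+m^C\epsilon$. Thus $|\mathbb T[HG]-\mathbb E[HG]|_{\mathcal A}\le m^C\epsilon$ for all $H$ and $G$ in the statement.

Now apply (6) with $F=HG$. Both
$$\nabla u_j\cdot\nabla(HG)=G\,\nabla u_j\cdot\nabla H+H\,\nabla u_j\cdot\nabla G\qquad\text{and}\qquad(\Gamma_j-1)v_jHG$$
have bounded degree and norm at most $C\epsilon$. Lemmas 2 and 3 give the second bound. ∎

## A.4 Matching moments

**Lemma 5** *There are $G_{ij}\in\mathcal H$ with $\|G_{ij}\|\le\sqrt\epsilon$ such that $\tilde g=b+\delta$ satisfies*
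$$\mathbb E[H\,\tilde g^\alpha]=0\qquad\text{for all }H\in\mathcal H\text{ and }|\alpha|\le m.$$

**Proof of Lemma 5**

Let $\mathcal B$ be the set of tuples $(G_{ij})$ in $\mathcal H$ with all norms at most $\sqrt\epsilon$. It is a compact convex set in a finite-dimensional space. For a tuple in $\mathcal B$, we have $\|\delta_i\|\le m^C\sqrt\epsilon$ and $\deg\delta_i<2k$.

Given $H\in\mathcal H$, let $H^\flat$ be obtained by dividing its component in $\mathcal W_s$ by $s$. Extend $\mathbb T$ linearly over $\mathcal A$. Using (5) for $\mathbb T[H]$ and expanding the exponential, we get $\mathbb T[He^{t\cdot\delta}]=\sum_it_i\,\Xi_i(H)$, where
$$\Xi_i(H)=\mathbb T[\nabla H^\flat\cdot\nabla b_i]+\sum_j\mathbb T[v_jHG_{ij}]+\sum_{s=1}^m\frac{\mathbb T[H\delta_i(t\cdot\delta)^s]}{(s+1)!}.$$

Consider term $s$ of the last sum. Its numerator consists of $q^s$ expressions $t^\alpha\,\mathbb T[H\delta_i\delta^\alpha]$ with $|\alpha|=s$. Lemma 2 gives $|t^\alpha|_{\mathcal A}\le m^{Cs}$. The polynomial $H\delta_i\delta^\alpha$ has degree at most $2k(s+2)$. By Hölder's inequality and hypercontractivity, its norm is at most
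$$(2s+3)^{k(s+2)}(m^C\sqrt\epsilon)^{s+1}\|H\|.$$
By Lemma 3, term $s$ has norm at most $(m^C\sqrt\epsilon)^{s+1}\|H\|$, with a larger $C$ that does not depend on $s$. The sum over $s\ge1$ is therefore at most $m^C\epsilon\|H\|$. Together with Lemma 4, this gives
$$\Xi_i(H)=\sum_j\mathbb E[HG_{ij}]\,R_j+\mathcal E_i(H),\qquad|\mathcal E_i(H)|_{\mathcal A}\le m^C\epsilon\|H\|.$$
The error $\mathcal E_i(H)$ is linear in $H$ and continuous in the tuple.

Define a new tuple $G'_{ij}\in\mathcal H$ by
$$\mathbb E[HG'_{ij}]=-c_j(\mathcal E_i(H))\qquad\text{for all }H\in\mathcal H.$$
By Lemma 2(iii), $\|G'_{ij}\|\le2m^C\epsilon\le\sqrt\epsilon$. So this is a continuous map from $\mathcal B$ to itself, and Brouwer's theorem gives a fixed point. At that point, $\sum_j\mathbb E[HG_{ij}]R_j=-\mathcal E_i(H)$, so every $\Xi_i$ vanishes. Hence $\mathbb E[He^{t\cdot\tilde g}]=0$ in $\mathcal A$, which is the claim. ∎

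## A.5 Proof of Theorem 1

Fix $H\in\mathcal H$ with $\|H\|=1$. For $\omega\in\mathbb R^q$, let $\chi(\omega)=\mathbb E[He^{\mathrm i\,\omega\cdot\tilde g}]$.

**Lemma 6** *There is $c_1>0$ such that $|\chi(\omega)|\le e^{-m}$ for $|\omega|\le c_1\sqrt m$.*

**Proof of Lemma 6**

Let $p=2m+2$. Let $W$ be the pointwise maximum of all the $|\nabla u_j|$ and $|\nabla g_i|$. By the last claim of Lemma 1 and hypercontractivity, $\|W^2\|_p\le C+m^C\epsilon\le C$.

The function $V=(\sum_jv_j^2)^{1/2}$ satisfies $\mathbb EV\le\sqrt{2J}$. It also satisfies $|\nabla V|\le W$, because the helpers use disjoint variables. The Maurey–Pisier inequality gives $\|V\|_{2p}\le C\sqrt J$.

Since $|\nabla b_i|\le W(1+\mu V)$ and $\mu\sqrt J\le1$, we get $\||\nabla b_i|\|_p\le C$. As $\mathbb Eb_i=0$, a second application of the inequality gives $\|b_i\|_p\le C\sqrt m$. Also $\|\delta_i\|_p\le m^C\sqrt\epsilon\le1$.

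By Lemma 5, the Taylor terms of $\chi$ of order at most $m$ vanish. Therefore
$$|\chi(\omega)|\le\frac{\|\omega\cdot\tilde g\|_{2m+2}^{m+1}}{(m+1)!}\le\Big(\frac{C|\omega|}{\sqrt m}\Big)^{m+1},$$
and the claim follows for small $c_1$. ∎

**Lemma 7** *For all $\omega$, $\ |\chi(\omega)|\le C(1+c\mu^2|\omega|^2)^{-cJ}$.*

**Proof of Lemma 7**

We use Weyl differencing. Put $K=2k$, and write $z=K^{-1/2}(Z_1+\dots+Z_K)$ with independent standard Gaussian vectors $Z_a$. A monomial of degree at most $K$ either is linear in each $Z_a$ or misses one of them. Hence
$$\omega\cdot\tilde g=S(Z_1,\dots,Z_K)+\sum_{a}F_a,$$
where $S$ is multilinear and $F_a$ does not depend on $Z_a$. Since $\deg H<K$, its Hermite expansion in $(Z_1,\dots,Z_K)$ splits it into $K$ parts. Each part has norm at most one and misses some $Z_a$.

For each part of $H$, apply the Cauchy–Schwarz inequality $K$ times, starting with the vector that this part misses. The step for $Z_a$ removes all factors that do not depend on $Z_a$, and introduces an independent copy $Z_a'$. The first step costs the $L^2$ norm of the part, and the factors removed later have modulus one. Thus
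$$|\chi(\omega)|\le K\Big(\mathbb E\,e^{\mathrm iS(Z_1-Z_1',\dots,Z_K-Z_K')}\Big)^{2^{-K}}=K\big(\mathbb E\,e^{\mathrm i2^kS}\big)^{2^{-K}}.\tag{7}$$

Both $g$ and $\delta$ have degree less than $K$. So $S=\mu\sum_j(\omega\cdot\xi_j)S_j$, where $S_j$ is the multilinear part of $(\sum_lz_{j,l}^k)^2/(2N'k!)$. The $S_j$ are independent. Each contains at least $\binom{N'}2$ distinct monomials with coefficient at least $c/N'$, so $\|S_j\|\ge c$.

Given $Z_2,\dots,Z_K$, the variable $S_j$ is a centered Gaussian. Its variance $V_j$ is a polynomial of degree at most $2K$, with mean at least $c$. Anticoncentration gives $\mathbb P(V_j\le v)\le Cv^{1/(2K)}$, and in particular $\mathbb P(V_j\ge c)\ge\frac12$. Therefore
$$\mathbb Ee^{\mathrm isS_j}=\mathbb Ee^{-s^2V_j/2}\le\min\big\{C|s|^{-1/K},\ \tfrac12+\tfrac12e^{-cs^2}\big\}\le(1+s^2)^{-c}.$$

Finally, choose $i$ with $|\omega_i|\ge|\omega|/\sqrt q$. On each grid line in direction $i$, the nodes with $|\omega\cdot\xi_j|<|\omega_i|/4$ lie in an interval of length $1/2$. So at least half of all nodes have $|\omega\cdot\xi_j|\ge c|\omega|$. Multiplying over $j$ and using (7) proves the lemma. ∎

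**Proof of Theorem 1**

The number of variables is $N+JN'\le N+\epsilon^{-3}$. Each $\tilde g_i$ has mean zero, because $G_{ij}$ is orthogonal to $1$ and to $u_j$. By independence of the helpers,
$$\|\tilde g_i-g_i\|\le C\mu\sqrt J+m^C\sqrt\epsilon\le Cm^{-1/4}.$$

We have $\mu^2m\le1$ and $\mu^2Jm=\sqrt m$. For $|\omega|\ge c_1\sqrt m$, split the exponent in Lemma 7 into two halves. One half gives a factor $e^{-c\sqrt m}$, and the other has $L^2(d\omega)$ norm at most $m^C$. Together with Lemma 6, this shows that $\|\chi\|_{L^2(d\omega)}\le e^{-c\sqrt m}$.

The function $\chi$ is the Fourier transform of the signed measure $E\mapsto\mathbb E[H\mathbf 1\{\tilde g\in E\}]$. The total variation of this measure is $\|\mathbb E[H\mid\tilde g]\|_1$. Use Plancherel's theorem and Cauchy–Schwarz inside a ball of radius $\rho$, and Chebyshev's inequality outside it. This gives
$$\|\mathbb E[H\mid\tilde g]\|_1\le C\rho^{q/2}e^{-c\sqrt m}+C/\rho .$$
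With $\rho=e^{c\sqrt m/q}$, the right side is at most $e^{-c'\sqrt m}$. Since $\|X\|\le\|X\|_1^{1/3}\|X\|_4^{2/3}$ and $\|H\|_4\le C$, we conclude that $\|\mathbb E[H\mid\tilde g]\|\le e^{-c''\sqrt m}$. Substituting $m=\lfloor\epsilon^{-1/C_0}\rfloor$ completes the proof. ∎

## A.6 Proof of Theorem 2

Let $U,U'$ be independent, and put
$$\theta_l=w_l\cdot w_l',\qquad\Theta=\sum_l|\theta_l|,\qquad\Pi=\prod_l(1-|\theta_l|)^{-1}.$$
Since the blocks are disjoint, $\mathbb E_x[h_\alpha(Ux)h_{\alpha'}(U'x)]=\mathbf 1\{\alpha=\alpha'\}\,\theta^\alpha$.

For even $p$, we have $\|\theta_l\|_p\le\sqrt{p/d'}$. The variable $1-\theta_l^2$ has law $\mathrm{Beta}(\frac{d'-1}2,\frac12)$. So for integers $p\le d'/2-1$,
$$\mathbb E(1-\theta_l^2)^{-p}=\prod_{j=1}^p\frac{d'-2j}{d'-1-2j}\le2^p,\qquad\text{whence}\qquad\|(1-|\theta_l|)^{-1}\|_p\le4.$$
Write $(1-|\theta_l|)^{-1}=1+|\theta_l|(1-|\theta_l|)^{-1}$, and use Hölder's inequality and independence. We obtain
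$$\|\Theta\|_{2\kappa D}\le C\vartheta,\qquad\|\Pi\|_{2D}\le\big(1+4\sqrt{4D/d'}\big)^r\le C.\tag{8}$$

Let $\zeta_\alpha(y)=\mathbb E[h_\alpha(Ux)\mid y]$, which does not depend on $U$. By invisibility and the tower property, $\|\zeta_\alpha\|\le\beta$ for $0<|\alpha|<\kappa$. For every $\alpha$, $\|\zeta_\alpha\|\le1$.

**Lemma 8** *Let $E$ be a set of values of $U$ with probability at least $e^{-D}$. Let $\mathcal D_E$ be the average of $\mathcal D_U$ over $E$. Then $\chi^2(\mathcal D_E\|\mathcal D_0)\le C(\beta^2+\vartheta^\kappa)$.*

**Proof of Lemma 8**

Let $\psi_\alpha(x)=\mathbb E_U[h_\alpha(Ux)\mid E]$. These functions are orthogonal, and $\|\psi_\alpha\|^2=\mathbb E[\theta^\alpha\mid E\times E]$. For $X\ge0$, Hölder's inequality gives $\mathbb E[X\mid E\times E]\le e^2\|X\|_D$. Hence $\sum_\alpha\|\psi_\alpha\|^2\le e^2\|\Pi\|_D<\infty$, and
$$\varrho(x,z)=\sum_\alpha\psi_\alpha(x)h_\alpha(z)$$
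is square integrable for independent Gaussian vectors $x$ and $z$.

For bounded functions $F$ and $G$, expanding $G$ in Hermite polynomials gives
$$\mathbb E[F(x)G(Ux)\mid E]=\mathbb E[F(x)G(z)\varrho(x,z)].$$
So $\varrho$ is the density of $(x,Ux)$ given $E$. Passing from $Ux$ to the label, the density of $\mathcal D_E$ with respect to $\mathcal D_0$ is $\sum_\alpha\psi_\alpha(x)\zeta_\alpha(y)$. Since $\sum_{|\alpha|\ge\kappa}|\theta^\alpha|\le\Theta^\kappa\Pi$,
$$\chi^2(\mathcal D_E\|\mathcal D_0)=\sum_{\alpha\ne0}\|\psi_\alpha\|^2\|\zeta_\alpha\|^2\le e^2\big\|(\beta^2+\Theta^\kappa)\Pi\big\|_D .$$
Now apply (8) and Hölder's inequality. ∎

**Proof of part (a)**

Fix a query. Let $p_U$ and $p_0$ be its means under $\mathcal D_U$ and $\mathcal D_0$, and let $\Delta=p_U-p_0$. If $p_0$ is not a valid answer for $U$, then
$$p_0(1-p_0)\le p_U(1-p_U)+|\Delta|<2n\Delta^2 .$$
Let $E$ be the set of such $U$ with $\Delta>0$. Suppose that $\mathbb P(E)\ge e^{-D}$. Then Cauchy–Schwarz, Lemma 8 and the bound on $n$ give
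$$\mathbb E[\Delta\mid E]\le\sqrt{p_0(1-p_0)/(2n)},$$
a contradiction. The same argument applies to $\Delta<0$. So $p_0$ is a valid answer except with probability $2e^{-D}$.

Fix the randomness of the algorithm, and run it with the null answers. This determines its queries and an output $\hat f$ that does not depend on $U$. With probability at least $1-2Qe^{-D}$, all these answers are valid.

Let $f_U^\circ$ be the centered target, and let $\sigma^2=\operatorname{Var}f_U$. We may assume that $\hat f\in L^2$. Let $\phi$ be a unit vector whose span contains $\hat f-\mathbb E\hat f$. Then $\|\hat f-f_U\|^2\ge\sigma^2-\langle\phi,f_U^\circ\rangle^2$. Bounding an operator norm by a Hilbert–Schmidt norm,
$$\mathbb E_U\langle\phi,f_U^\circ\rangle^2\le\big(\mathbb E\langle f_U^\circ,f_{U'}^\circ\rangle^2\big)^{1/2}\le\sigma^2\|\Theta\|_2\le C\sigma^2\vartheta .$$
So $\langle\phi,f_U^\circ\rangle^2\le\sqrt\vartheta\,\sigma^2$ except with probability $C\sqrt\vartheta$. ∎

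**Proof of part (b)**

Expanding $T$ in Hermite polynomials of the inputs gives $\mathbb E_U\mathbb E_{\mathcal D_U^n}T=\mathbb E_{\mathcal D_0^n}[T\varrho_D]$, where
$$\varrho_D=\mathbb E_U\sum_{|\alpha_1|+\dots+|\alpha_n|\le D}\ \prod_{i=1}^nh_{\alpha_i}(Ux_i)\zeta_{\alpha_i}(y_i).$$
This function has mean one. Its squared norm is the sum, over the same tuples, of $\mathbb E[\theta^{\alpha_1+\dots+\alpha_n}]\prod_i\|\zeta_{\alpha_i}\|^2$.

Group the tuples by the degrees $|\alpha_i|$. We have $\sum_{|\alpha|=a}|\theta^\alpha|\le\Theta^a$, and $\mathbb E\Theta^a\le(C\vartheta)^a$ for $a\le D$. Hence
$$\|\varrho_D\|^2\le\Big(1+\beta^2\sum_{1\le a<\kappa}(C\vartheta)^a+\sum_{a\ge\kappa}(C\vartheta)^a\Big)^n\le1+Cn(\beta^2+\vartheta^\kappa).$$
The claim follows by Cauchy–Schwarz. ∎

## A.7 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3**

Apply Theorem 1 with $q=1$, $\kappa=k$, $g=N^{-1/2}\sum_{l\le N}h_k(z_l)$ and $\epsilon=N^{-1/2}$. Taking $N=\lceil(k\log d)^{2/c}\rceil$ gives $\beta\le d^{-k}$ and $r\le(\log d)^C$. Let $P=\tilde g/\|\tilde g\|$. Then $\|P-g\|=o(1)$.

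*Part 1.* The sets $\{x:f_U(x)\ne f_{U'}(x)\}$ are defined by a polynomial of degree $2k$ in at most $2d$ parameters. By Warren's bound on sign patterns, they have VC dimension $O(d)$. Each of them is empty or has full measure. By the $\varepsilon$-net theorem, $O(d)$ samples meet all the nonempty ones with high probability.

*Part 2.* Apply Theorem 2 with $D=\lceil d^{\eta/k}\rceil$. Then $\vartheta\to0$ and $n(\beta^2+\vartheta^k)\le d^{-\eta/2+o(1)}$.

*Part 3.* Let
$$Z=\frac1n\sum_iy_i\Phi(x_i)\Phi(x_i)^T-\mathbb E[y\Phi\Phi^T].$$
The objective in (3) equals $\|f_M-f_U\|^2-1-2\langle Z,M\rangle$. Since $h_k$ has real roots, it is a product of two real polynomials of degree $k/2$. So $\|g(U\cdot)\|_\zeta\le B:=C\sqrt N$. Comparing $\hat M$ with a matrix that represents $g(U\cdot)$ gives
$$\|f_{\hat M}-f_U\|^2\le\|g-P\|^2+4B\|Z\|_{\rm op}.$$

Let $d_0\le(d+1)^{k/2}$ be the dimension of $\Phi$. For independent centered symmetric $d_0\times d_0$ matrices $X_i$, Tropp (2016) shows that
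$$\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}\le C\sqrt{\log d_0}\,\Big\|\sum_i\mathbb EX_i^2\Big\|_{\rm op}^{1/2}+C\log d_0\,\big(\mathbb E\max_i\|X_i\|_{\rm op}^2\big)^{1/2}.$$
By Hölder's inequality and hypercontractivity, $\|\mathbb E[y^2|\Phi|^2\Phi\Phi^T]\|_{\rm op}\le Cd_0$ and $\|y|\Phi|^2\|_p\le p^Cd_0$ for $p\ge2$. We bound the maximum by taking $p$ of order $\log n$. This gives
$$\mathbb E\|Z\|_{\rm op}\le(\log nd)^C\big(\sqrt{d_0/n}+d_0/n\big).$$
The right side is $o(1/B)$ for $n=d^{k/2}(\log d)^{C'}$ with $C'$ large. The program (3) is convex and has polynomial size. ∎

**Proof of Corollary 1**

Take $k=L/2$. The polynomial $P$ has at most $(r+1)^L$ Hermite terms. Each $h_\alpha(Ux)$ is a product of $L$ affine functions of bounded norm. So $\|f_U\|_{\zeta,L}\le B:=Cr^{L/2}$. Both $B$ and $r$ are at most $(\log d)^C$. For small $c$, the factors $\exp(B^c)$ and $\exp(r^c)$ are then $d^{o(1)}$, and part 2 of Theorem 3 applies. ∎

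**Remark 1** *Every unit vector $a\in\mathbb R^r$ satisfies $\|\partial_aP\|\ge r^{-C}$.* To see this, split $a=a'+a''$ into its parts on the original variables and on the helper variables.

For $l\ne l'$, the coefficient of $h_{k-1}(z_{j,l})h_k(z_{j,l'})$ in $\partial_a\tilde g$ is $\mu\xi_j\sqrt k\,a_{j,l}/N'$. Since $|\xi_j|\ge1/(2m^2)$, we get $\|\partial_a\tilde g\|\ge r^{-C}|a''|$.

Next, the Hermite component of $\partial_{a'}\tilde g$ that has degree $k-1$ and involves only the original variables is $\partial_{a'}g$. So $\|\partial_a\tilde g\|\ge|a'|/\sqrt N-C|a''|$. One of these two bounds gives the claim.

## A.8 Proof of Proposition 1

Let $F=f-f(0)$, $\rho=\sqrt{2r}$ and $\rho'=4L^2\rho$. Let $M>0$ be the maximum of $|F|$ on the centered ball of radius $\rho'$. By Kellogg's inequality, $|\nabla F|\le M/(4\rho)$ on that ball.

It follows that $|F|\le M/4$ when $|z|\le\rho$. So on the event $E=\{|F|\ge M/2\}$, we have $|z|^2>2r$ and $H\ge2^{-1/2}$.

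Choose a ball of radius $\rho$ that lies inside the large ball and contains a maximizer of $|F|$. By the gradient bound, it is contained in $E$. Translating a symmetric set by a vector of length at most $\rho'$ multiplies its Gaussian measure by at least $e^{-\rho'^2/2}$. Hence
$$\mathbb P(E)\ge e^{-\rho'^2/2}\,\mathbb P(|z|\le\rho)\ge\tfrac12e^{-16L^4r}.$$
The event $E$ is determined by $f$, so
$$\|\mathbb E[H\mid f]\|\ge\frac{\mathbb E[H\mathbf 1_E]}{\sqrt{\mathbb P(E)}}\ge\tfrac12e^{-8L^4r}.$$
This proves the proposition. ∎
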